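\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\sq}{sq}

\title{Exact Quantum Lower Bounds for High-Precision\\ Linear Algebra beyond Fourier Rank}
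\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the quantum matrix--vector query complexity of every Borel function $F$ of a real matrix in the limit of high precision. For any input distribution with a density, $T$ quantum queries approximate $F(A)$ to every accuracy, with success probability bounded away from zero, if and only if $T$ classical queries of the form $(u,v)\mapsto(Av,A^Tu)$ compute $F(A)$ exactly with positive probability. The equivalence also preserves the number of adaptive rounds. It follows that computing the determinant, or one entry of the inverse, of a real $n\times n$ matrix to sufficiently high precision takes exactly $n$ quantum queries. The Fourier-rank method of Augustino et al.~(2026) and the witness method of Childs~(2026) give $n/2$ for the determinant, and neither can certify more than $\lceil n/2\rceil$ for any problem. We also show that these methods can miss the true complexity by a factor of order $n$. There is a Boolean function of Fourier rank one on $[-1,1]^{n\times n}$, and one of Fourier rank two on all of $\R^{n\times n}$, for which fewer than $n/2$ queries give only an arbitrarily small advantage. The proof extracts a classical transcript from the singular subspaces of the Fourier frequencies of a quantum algorithm. It uses compactness and gives no explicit precision threshold.
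\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the matrix phase-query model, a quantum algorithm accesses a real matrix $A$ through the unitary
\[
 (\mathcal P_A\psi)(v,u)=e^{iu^TAv}\psi(v,u),\qquad u,v\in\R^n.
\]
This is the Fourier transform of a coherent matrix--vector product~\cite{CHL}. Augustino, Chakrabarti, Fontana, Herman, Kim, Ozgul, and Voronova~\cite{ACF} and, independently, Childs~\cite{Childs} recently proved linear lower bounds in this model. They used the same ideas to settle the quantum query complexity of convex optimization up to logarithmic factors.

Both proofs start from one observation. After $T$ queries, each output probability is a limit of combinations of exponentials $e^{i\Tr(\Xi^TA)}$ with $\rank\Xi\le2T$. In the language of~\cite{ACF}, it has \emph{Fourier rank} at most $2T$. The determinant of a Haar-random orthogonal matrix is uncorrelated with all frequencies of rank below $n$, so predicting it takes $n/2$ queries.

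Fourier rank plays the part of degree in the polynomial method~\cite{BBC}. For total Boolean functions on the hypercube, degree is more than a lower bound: a function of low degree has a shallow decision tree~\cite{NS}. This suggests the following question.

\begin{question}\label{q:main}
Does every total Boolean function of small Fourier rank have an algorithm that makes few queries? If not, what property of a quantum algorithm does rank overlook?
\end{question}

The answer to the first part is no. The overlooked property is that a quantum algorithm working at high precision has a classical transcript.

\subsection{Contributions}

A classical \emph{two-sided query} submits a pair $(u,v)$ and receives $Av$ and $A^Tu$ exactly. These vectors form the gradient of $u^TAv$, so Jordan's algorithm~\cite{Jordan} approximates both with one phase query. Our main result says that, at high precision, this accounts for the entire quantum advantage.

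\begin{theorem}[High-precision equivalence, informal]\label{thm:i-main}
Let $A$ be a random real matrix with a density, and let $F$ be any Borel function. Then $T$ quantum queries approximate $F(A)$ to every accuracy, with success probability bounded away from zero, if and only if $T$ two-sided queries compute $F(A)$ exactly with positive probability. The same holds for any prescribed arrangement of the queries into parallel rounds.
\end{theorem}

The quantum algorithm may depend on the accuracy in any way, and its workspace and query vectors are unrestricted. No constant factor is lost, so classical arguments yield exact quantum complexities.

\begin{theorem}[Exact query counts, informal]\label{thm:i-exact}
For every $n$ and $p>0$ there is an $\eps>0$ such that estimating $\det A$ to additive error $\eps$, with probability at least $p$ for every $A\in[-1,1]^{n\times n}$, requires $n$ quantum queries. The same holds for one entry of $A^{-1}$, and hence for solving a linear system. Both bounds hold on any nonempty open set of matrices, with $\eps$ depending on the set.
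\end{theorem}

Since $n$ queries reveal the whole matrix, not even one query can be saved. In contrast, the trace takes exactly $\lceil n/2\rceil$ queries, and the $n/2$ bound of~\cite{ACF} is attained on the orthogonal group (Remark~\ref{rem:orth}).

Our last result answers the first part of Question~\ref{q:main}.

\begin{theorem}[Fourier rank is not tight, informal]\label{thm:i-sep}
For every $n\ge2$ and $\beta>0$ there is a Boolean function of Fourier rank one on $[-1,1]^{n\times n}$ that no algorithm with fewer than $n/2$ queries predicts with probability above $1/2+\beta$ on a uniformly random input. There is an equally hard Boolean function that has Fourier rank at most two with respect to every probability measure on $\R^{n\times n}$.
\end{theorem}

The first function has the same Fourier rank as a single membership answer in~\cite{ACF}. For the second, no choice of hard distribution or dual witness lets the rank method exclude even a one-query algorithm. On most inputs, that function is one digit of the squared optimal value of a linear objective over an ellipsoid.

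The earlier bounds hold at inverse-polynomial accuracy, and we do not improve them in that regime. Our bounds apply once the accuracy passes a threshold that depends on $n$, which we do not estimate.

\paragraph{Why earlier arguments do not suffice.}
The rank constraint on output probabilities is vacuous once $2T\ge n$. Classical lower bounds instead condition on the past answers and use the randomness left in the unqueried block~\cite{SER,BHSW}. As noted in~\cite{ACF}, a coherent algorithm leaves no record on which to condition, and measuring its queries would disturb it. We obtain a record without measuring the algorithm.

\paragraph{Proof overview.}
We keep the input in superposition and take the Fourier transform in $A$. A query then adds a rank-one matrix to the frequency $\Xi$. Consider a sequence of algorithms of increasing precision. Along a subsequence, each singular value of $\Xi$ either stays bounded or tends to infinity. We regard the singular vectors of the second kind as the directions queried so far.

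The input and its frequency are conjugate variables, so they have no joint distribution. However, observing $A$ to a fixed precision moves $\Xi$ by a bounded amount, which barely affects the large singular subspaces. These subspaces and $A$ therefore have a joint law in the limit. The bounded part of $\Xi$ generates translations of the unqueried block of $A$. Its boundedness forces that block to have a conditional density.

The subspaces can shrink as well as grow, because a quantum algorithm can uncompute. Still, each query adds at most one left and one right direction, and a classical algorithm can follow the resulting sequence of subspaces. Every event of positive probability in the quantum limit then has positive probability for the classical algorithm.

\subsection{Related work}

The closest works are~\cite{ACF,Childs}. Both prove that the sign of the determinant needs $n/2$ queries. Childs also proves $\Omega(n/\log n)$ bounds for the trace and for a column of the inverse, and~\cite{ACF} proves an $\Omega(n)$ bound for quadratic minimization. Childs, Hung, and Li~\cite{CHL} proved linear lower bounds over finite fields, including the exact value $\lceil n/2\rceil$ for the trace over $\mathbb F_2$. They also showed that left and right quantum products are equivalent. The easy direction of Theorem~\ref{thm:i-main} is an application of~\cite{Jordan}, and similar savings are known for polynomial interpolation~\cite{CCH}. For classical matrix--vector lower bounds, see~\cite{SER,BHSW,SWYZ,DEM}.

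Reading a record of queries from the Fourier transform of a purified oracle is the idea behind Zhandry's compressed oracles~\cite{Zhandry}. Our limit laws are a variant of the microlocal defect measures of G\'erard and Tartar~\cite{Gerard,Tartar}. The principle that bounded frequency components produce absolutely continuous limits comes from two-microlocal analysis; see Anantharaman and Maci\`a~\cite{AM}. We prove the forms of these facts that we need.

For partial functions on finite domains, Ambainis and Belovs~\cite{AB} separated degree from quantum query complexity exponentially. Our functions have low Fourier rank for the same reason that unambiguous certificates give low degree, as in~\cite{GPW}. The reduction that proves them hard follows the quantum Goldreich--Levin algorithm of Adcock and Cleve~\cite{AC}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the models and simulates classical algorithms by quantum ones. Section~\ref{sec:limit} constructs the limit laws. Section~\ref{sec:main} proves the equivalence. Section~\ref{sec:exact} derives exact query and round complexities. Section~\ref{sec:sep} constructs the hard functions of constant Fourier rank.

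\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Fix $n\ge2$ and give $\M:=\R^{n\times n}$ the inner product $\ip XY=\Tr(X^TY)$. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ is the Frobenius norm. The letter $G$ always denotes a standard Gaussian element of $\M$, independent of everything else. We write $\mu\ll\nu$ for absolute continuity, and $d_{\rm TV}(\mu,\nu):=\sup_S|\mu(S)-\nu(S)|$. The unitary Fourier transform is
\[
 \widehat\Phi(\Xi):=(2\pi)^{-n^2/2}\int_\M e^{-i\ip\Xi A}\Phi(A)\,dA.
\]
Hilbert-space inner products are conjugate-linear in the first argument.

\begin{definition}[Fourier rank]
For a Borel probability measure $\gamma$ on $\M$, let $\mathcal V_\rho(\gamma)$ be the closed span in $L^2(\gamma)$ of the functions $e^{i\ip\Xi A}$ with $\rank\Xi\le\rho$. Its members have \emph{Fourier rank at most $\rho$} with respect to $\gamma$.
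\end{definition}

For Haar measure on $\mathsf O(n)$, this is the definition in~\cite{ACF}.

\subsection{The two query models}

A \emph{schedule} is a tuple $\mathbf w=(w_1,\dots,w_r)$, where $w_t$ is the number of parallel queries in round $t$. A $T$-query algorithm has the schedule $(1,\dots,1)$ of length $T$.

A \emph{classical algorithm} chooses $w_t$ pairs $(u,v)$ in round $t$ and receives $Av$ and $A^Tu$ for each pair. Its queries and its output are Borel functions of the earlier answers and, if it is randomized, of an independent seed.

A \emph{quantum algorithm} alternates $A$-independent unitaries with query rounds. Round $t$ acts on a space $L^2(Y;\mathcal K)$ by
\begin{equation}\label{eq:round}
 \psi(y)\longmapsto e^{i\ip{\Gamma(y)}A}\psi(y),\qquad \rank\Gamma(y)\le w_t.
\end{equation}
Here $Y$ is a sigma-finite label space, $\mathcal K$ is a separable workspace, and $\Gamma:Y\to\M$ is measurable. This covers parallel, inverse, and controlled uses of $\mathcal P_A$, as well as the discretized oracles of~\cite{Childs}. Our upper bounds use only $\mathcal P_A$. Measurements are deferred to the end. By Naimark's theorem and the spectral theorem, we may assume that the algorithm finishes with an isometry into some $L^2(Y;\mathcal K)$, measures the label $y$, and outputs a function $z(y)$.

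\subsection{Simulating a classical algorithm}

\begin{lemma}[Gradient estimation]\label{lem:jordan}
For every $\sigma>0$ there is a procedure that, given $(u,v)$, uses $\mathcal P_A$ once and returns an estimate of $(Av,A^Tu)$. As $\sigma\to0$, the error tends to zero in probability, uniformly over $(u,v)$ and over bounded sets of matrices $A$.
\end{lemma}

\begin{proof}
Prepare a fixed unit vector $\phi(p,q)$ in $L^2(\R^{2n})$. Affine changes of variables are unitary after normalization, so one query applies the phase
\[
 \sigma^{-3}(u+\sigma^2p)^TA(v+\sigma^2q)
 =\sigma^{-3}u^TAv+\sigma^{-1}(p^TAv+q^TA^Tu)+\sigma p^TAq.
\]
The first term is a global phase. Dropping the last changes the state by $o(1)$, uniformly for bounded $A$, by dominated convergence. Measuring the remaining state in the Fourier basis gives $\sigma^{-1}(Av,A^Tu)$ plus a sample from $|\widehat\phi|^2$. Multiply the outcome by $\sigma$.
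\end{proof}

\begin{proposition}[From classical to quantum]\label{prop:easy}
Let $\gamma$ be any Borel probability measure on $\M$, and let $F:\M\to\R^m$ be Borel. Suppose a deterministic classical algorithm outputs $F(A)$ with probability $p$ for $A\sim\gamma$. For all $\eps,\delta>0$, some quantum algorithm with the same schedule outputs a point within $\eps$ of $F(A)$ with probability at least $p-\delta$.
\end{proposition}

\begin{proof}
Let $\tau_t(A)$ list the answers from the first $t$ rounds. Let $g_t$ map this list to the next queries, or to the output when $t=r$. By Lusin's theorem, the success set contains a compact set $K$ with $\gamma(K)\ge p-\delta/2$ on which every $g_t\circ\tau_t$ is continuous. Then every $\tau_t$ is continuous on $K$. A continuous surjection between compact metric spaces is a quotient map, so $g_t$ is continuous on $\tau_t(K)$. Extend it continuously by Tietze's theorem.

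The modified algorithm has continuous rules and is unchanged on $K$. Answer its queries using Lemma~\ref{lem:jordan}. For each $A\in K$, induction on the rounds shows that the answers and the output converge in probability to their exact values as $\sigma\to0$. Dominated convergence finishes the proof.
\end{proof}

\section{Limit laws of high-frequency states}\label{sec:limit}

\subsection{Frames}

A frame records which directions have not been queried.

\begin{definition}[Frames and successors]
A \emph{frame} is a pair $(P,R)$ of orthogonal projections on $\R^n$. Frames form a compact space $\mathcal F$. The \emph{hidden block} of $A$ is $PAR$, and its \emph{visible part} is $A-PAR$. A frame $(P',R')$ is a \emph{$w$-successor} of $(P,R)$ if $P(I-P')$ and $R(I-R')$ both have rank at most $w$.
\end{definition}

Knowing the visible part is the same as knowing $A(I-R)$ and $(I-P)A$. We have
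\begin{equation}\label{eq:update}
 A(I-R')=A(I-R)(I-R')+A\,R(I-R'),
\end{equation}
and similarly on the left. Hence $w$ parallel two-sided queries update the visible part from a frame to any $w$-successor. The query vectors are bases of the ranges of $R(I-R')$ and $P(I-P')$, which Gram--Schmidt selects in a Borel way.

For $\Xi\in\M$ and $k>0$, let $\Fr_k(\Xi)=(P,R)$ consist of the spectral projections of $\Xi\Xi^T$ and $\Xi^T\Xi$ for the interval $[0,k^2]$. The \emph{small part} of $\Xi$ is
\[
 \xi_k(\Xi):=P\Xi R=P\Xi=\Xi R.
\]
The singular value decomposition gives, for every vector $x$,
\begin{equation}\label{eq:large}
 \norm{(I-R)x}\le\norm{\Xi x}/k,\qquad \norm{(I-P)x}\le\norm{\Xi^Tx}/k.
\end{equation}

\begin{lemma}[Perturbing a frequency]\label{lem:pert}
Suppose $\Xi$ has no singular value in $(C,2k]$, and put $(P,R)=\Fr_k(\Xi)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $c:=C+\norm\Theta\le k$ and $(P',R')=\Fr_k(\Xi+\Theta)$, then $\norm{P-P'}$ and $\norm{R-R'}$ are at most $3c/k$, and
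\[
 \norm{\xi_k(\Xi+\Theta)-\xi_k(\Xi)-P\Theta R}\le10c^2/k.
\]
\item If $\rank\Gamma\le w$ and $(P',R')=\Fr_k(\Xi+\Gamma)$, then $P(I-P')$ and $R(I-R')$ each have at most $w$ singular values above $C/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\xi=\xi_k(\Xi)$ and $\xi'=\xi_k(\Xi+\Theta)$. Then $\norm\xi\le C$. Each singular value moves by at most $\norm\Theta\le k$, so $\norm{\xi'}\le c$. Thus $\norm{(\Xi+\Theta)R}\le c$ and $\norm{\Xi R'}\le2c$. Applying \eqref{eq:large} to $\Xi+\Theta$ and to $\Xi$ gives
\[
 \norm{(I-R')R}\le c/k,\qquad\norm{(I-R)R'}\le2c/k.
\]
Since $R-R'=(I-R')R-R'(I-R)$, we get $\norm{R-R'}\le3c/k$. The same estimates hold for $P$. Next,
\[
 \xi'=P'(\xi+\Theta)R'+P'(I-P)\,\Xi R'.
\]
The first term is within $6c^2/k$ of $P(\xi+\Theta)R=\xi+P\Theta R$. The second has norm at most $(2c/k)(2c)$.

(b) The vectors $x$ with $\Gamma Rx=0$ form a subspace of codimension at most $w$. On it, \eqref{eq:large} gives $\norm{(I-R')Rx}\le\norm{\Xi Rx}/k\le C\norm x/k$. Apply the min--max principle. The argument for $P$ is the same.
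\end{proof}

The required gap can always be arranged along a subsequence. Call a sequence of random matrices $\Xi_k$ \emph{gapped} if
\begin{equation}\label{eq:gapped}
 \lim_{C\to\infty}\limsup_{k\to\infty}\Prb\bigl[\Xi_k\text{ has a singular value in }(C,2k]\bigr]=0.
\end{equation}

\begin{lemma}[Opening a gap]\label{lem:gap}
Any finitely many sequences of random matrices have a common subsequence along which, after renumbering, all are gapped.
\end{lemma}

\begin{proof}
Let $\lambda_m$ be the sum of the laws of all singular values of the $m$th terms. These measures on the compact space $[0,\infty]$ have the same finite mass, so we may assume that they converge weakly to some $\lambda$. Choose $C_j$ with $\lambda([C_j,\infty))<1/j$. For fixed $j$ and $k$, the portmanteau theorem gives $\limsup_m\lambda_m([C_j,2k])<1/j$. Choose $m_1<m_2<\cdots$ such that $\lambda_{m_k}([C_j,2k])<1/j$ for all $j\le k$, and renumber $m_k$ as $k$.
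\end{proof}

All later subsequences keep their indices, so they remain gapped.

\subsection{A joint law for the frame and the input}

Let $\Phi_k(A,y)$ be unit vectors in $L^2(\M\times Y_k;\mathcal K_k)$, with Fourier transforms $\widehat\Phi_k(\Xi,y)$ in the first variable. The \emph{input law} of $\Phi_k$ is the law of $A$ under the density $\norm{\Phi_k}^2$. Its \emph{frequency law} is the law of $(\Xi,y)$ under the density $\norm{\widehat\Phi_k}^2$.

Let $\mathcal Z$ be a compact metric space. Measurable maps $Z_k:\M\times Y_k\to\mathcal Z$ are \emph{stable} if, for every fixed $\Theta$, the distance between $Z_k(\Xi+\Theta,y)$ and $Z_k(\Xi,y)$ tends to zero in probability under the frequency law. For $g\in C(\mathcal Z)$, put
\begin{equation}\label{eq:Lambda}
 \Lambda_k(g,\Theta):=\iint g(Z_k(\Xi,y))\,
 \ip{\widehat\Phi_k(\Xi+\Theta,y)}{\widehat\Phi_k(\Xi,y)}\,d\Xi\,dy.
\end{equation}
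This is the expectation in $\Phi_k$ of the operator product $e^{i\ip\Theta A}g(Z_k)$. By Cauchy--Schwarz, the integral changes by $o(1)$ if the factor $g(Z_k)$ is changed by a uniformly bounded function that tends to zero in probability. We use this observation twice below.

\begin{definition}[Limit law]
A probability measure $\mu$ on $\mathcal Z\times\M$ is the \emph{limit law} of $(\Phi_k,Z_k)$ if
\[
 \Lambda_k(g,\Theta)\longrightarrow\int g(z)e^{i\ip\Theta A}\,d\mu(z,A)
 \qquad\text{for all }g\text{ and }\Theta.
\]
\end{definition}

These integrals determine $\mu$. Taking $\Theta=0$ shows that its first marginal is the weak limit of the laws of $Z_k$. Taking $g=1$ shows that its second marginal is the weak limit of the input laws.

\begin{lemma}[Existence and continuity of limit laws]\label{lem:law}
Let $Z_k$ be stable for $\Phi_k$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the input law does not depend on $k$, some subsequence has a limit law.
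\item Suppose $Z_k$ is also stable for $\Phi'_k$, and the two sequences have limit laws $\mu$ and $\mu'$. Then $d_{\rm TV}(\mu,\mu')\le\limsup_k\norm{\Phi_k-\Phi'_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure the input to precision $\delta$ and then measure the frequency. Let $a$ be the square root of the density of $\delta G$. Let $H_k(X,\Xi,y)$ be the Fourier transform in $A$ of $a(A-X)\Phi_k(A,y)$. The map $\Phi_k\mapsto H_k$ is an isometry. Let $\mu_{k,\delta}$ be the law of $(Z_k(\Xi,y),X)$ under the density $\norm{H_k}^2$. Its second marginal is the input law convolved with the law of $\delta G$.

As a function of $X$, $H_k$ is the Fourier transform of $\Omega\mapsto\widehat a(\Omega)\widehat\Phi_k(\Xi-\Omega,y)$. Plancherel's theorem in $X$ and a change of variables give
\begin{multline*}
 \int g(z)e^{i\ip\Theta X}d\mu_{k,\delta}
 =\int\widehat a(\Omega-\Theta)\,\widehat a(\Omega)\\
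 \times\left[\iint g(Z_k(\Xi+\Omega,y))\,\ip{\widehat\Phi_k(\Xi+\Theta,y)}{\widehat\Phi_k(\Xi,y)}\,d\Xi\,dy\right]d\Omega.
\end{multline*}
The bracket is bounded by $\norm g_\infty$. By stability, it equals $\Lambda_k(g,\Theta)+o(1)$ for each $\Omega$. Dominated convergence yields
\begin{equation}\label{eq:husimi}
 \int g(z)e^{i\ip\Theta X}d\mu_{k,\delta}
 =e^{-\delta^2\norm\Theta_F^2/2}\Lambda_k(g,\Theta)+o(1).
\end{equation}

(a) The measures $\mu_{k,\delta}$ with $\delta\le1$ form a tight family. Pass to a subsequence on which $\mu_{k,1}$ converges weakly. By \eqref{eq:husimi}, $\Lambda_k(g,\Theta)$ then converges to some $\Lambda(g,\Theta)$ for all $g$ and $\Theta$. For each $\delta\le1$, let $\mu_\delta$ be a weak limit point of $\mu_{k,\delta}$. It integrates $g(z)e^{i\ip\Theta X}$ to $e^{-\delta^2\norm\Theta_F^2/2}\Lambda(g,\Theta)$. Any weak limit point of $\mu_\delta$ as $\delta\to0$ is the limit law.

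(b) Equation~\eqref{eq:husimi} with $g=1$ and L\'evy's continuity theorem show that $(\mu_{k,\delta})_k$ is tight. By \eqref{eq:husimi}, it therefore converges weakly to the law of $(z,A+\delta G)$, where $(z,A)\sim\mu$. The same holds for the primed sequence. The isometry and Cauchy--Schwarz give
\[
 d_{\rm TV}(\mu_{k,\delta},\mu'_{k,\delta})\le\norm{\Phi_k-\Phi'_k}.
\]
Total variation distance is lower semicontinuous under weak convergence. Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{The hidden block has a density}

The next proposition replaces the classical fact that the unqueried block of a Gaussian matrix is still Gaussian. The variable $W$ will be the next frame or the final output.

\begin{proposition}[Absolute continuity of the hidden block]\label{prop:ac}
Suppose that $\Xi$ is gapped under the frequency laws of $\Phi_k$. Let $Z_k=(\Fr_k(\Xi),W_k(\Xi,y))$ be stable, with limit law $\mu$. For $(P,R,W,A)\sim\mu$, let $\widetilde\mu$ be the law of
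\[
 (P,R,W,\;A-PAR+PGR).
\]
Then $\mu\ll\widetilde\mu$.
\end{proposition}

\begin{proof}
Fix $B\in\M$ and define $\Phi'_k$ by
\[
 \widehat\Phi'_k(\Xi,y):=e^{-i\ip{\xi_k(\Xi)}B}\widehat\Phi_k(\Xi,y).
\]
The frequency law is unchanged, so $Z_k$ remains stable. The integrand of \eqref{eq:Lambda} acquires the factor $e^{i\ip{\xi_k(\Xi+\Theta)-\xi_k(\Xi)}B}$. By Lemma~\ref{lem:pert}(a) and \eqref{eq:gapped}, we may replace this factor, at a cost of $o(1)$, by
\[
 e^{i\ip{P\Theta R}B}=e^{i\ip\Theta{PBR}},\qquad(P,R)=\Fr_k(\Xi).
\]
This is a continuous function of $Z_k$ and can be absorbed into $g$. Hence the limit law of $(\Phi'_k,Z_k)$ exists and equals the law $\mu^B$ of $(P,R,W,A+PBR)$.

For every $C$,
\[
 \norm{\Phi'_k-\Phi_k}^2=\E\bigl|e^{-i\ip{\xi_k(\Xi)}B}-1\bigr|^2
 \le nC^2\norm B_F^2+4\,\Prb[\norm{\xi_k(\Xi)}>C].
\]
Lemma~\ref{lem:law}(b) and \eqref{eq:gapped} now show that $d_{\rm TV}(\mu,\mu^B)\to0$ as $B\to0$.

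Suppose $\widetilde\mu(S)=0$. For fixed $(P,R,A)$, the matrices $A+PGR$ and $A-PAR+PGR$ are nondegenerate Gaussians on the same affine space, so their laws have the same null sets. By Fubini's theorem, $\mu^B(S)=0$ for almost every $B$. Letting $B\to0$ through such values gives $\mu(S)=0$.
\end{proof}

\section{Main result: equivalence at high precision}\label{sec:main}

We first prove a statement about arbitrary limits of quantum algorithms. It involves no target function.

\begin{theorem}[Classical transcripts for quantum limits]\label{thm:transcript}
Let $A\sim\gamma$, where $\gamma$ has a density on $\M$. Consider a sequence of quantum algorithms with schedule $\mathbf w$ and outputs in a compact metric space. Suppose the joint laws of output and input converge weakly to $\mu$. Then there is a randomized classical algorithm with schedule $\mathbf w$ whose joint law $\nu$ of output and input satisfies $\mu\ll\nu$.
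\end{theorem}

\begin{proof}
We construct a limit law for each round and then link these laws.

For $0\le t<r$, let $\psi_{t,k}(A)$ be the state of the $k$th algorithm just before round $t+1$, and let $\Gamma_{t,k}$ describe that round as in \eqref{eq:round}. Let $\psi_{r,k}(A)$ be its state just before the output $z_k(y)$ is read. Put
\[
 \Phi_{t,k}(A):=\sqrt{d\gamma/dA}\;\psi_{t,k}(A).
\]
Round $t+1$ replaces $\widehat\Phi_{t,k}(\Xi,y)$ by $\widehat\Phi_{t,k}(\Xi-\Gamma_{t,k}(y),y)$. The $A$-independent operation that follows acts separately at each $\Xi$. Thus the law of $\Xi$ at time $t+1$ is the law of $\Xi+\Gamma_{t,k}(y)$ at time $t$.

By Lemma~\ref{lem:gap}, we may assume that $\Xi$ is gapped at all times $0,\dots,r$. Define $Z_{t,k}:=(\Fr_k(\Xi),W_{t,k})$, where
\[
 W_{t,k}:=\Fr_k(\Xi+\Gamma_{t,k}(y))\quad(t<r),\qquad W_{r,k}:=z_k(y).
\]
These maps are stable. For the frames, this follows from Lemma~\ref{lem:pert}(a) and the gaps at times $t$ and $t+1$. The output does not depend on $\Xi$. By Lemma~\ref{lem:law}(a), we may pass to a subsequence on which each $(\Phi_{t,k},Z_{t,k})$ has a limit law $\mu_t$. Write its variables as $(P,R,W,A)$, and let $m_t$ be the marginal law of $(P,R,A)$. We need three facts.

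\begin{enumerate}[label=\textup{(\arabic*)}]
\item \emph{Under $m_0$, we have $P=R=I$ and $A\sim\gamma$.} The initial state does not depend on $A$, so the law of $\Xi$ at time $0$ does not depend on $k$. Hence $\norm\Xi\le k$ with probability tending to one.

\item \emph{For $t<r$, the frame $W$ is $\mu_t$-almost surely a $w_{t+1}$-successor of $(P,R)$.} This follows from Lemma~\ref{lem:pert}(b), equation~\eqref{eq:gapped}, and continuity of singular values.

\item \emph{The law of $(W,A)$ under $\mu_t$ is $m_{t+1}$ for $t<r$, and is $\mu$ for $t=r$.} Let $g$ depend only on $W$. For $t<r$, substitute $\Xi'=\Xi+\Gamma_{t,k}(y)$ in \eqref{eq:Lambda}. The result is the same expression for the state after the round, with the factor $g(\Fr_k(\Xi'))$. Integrating first over $y$ gives an inner product in the algorithm's Hilbert space, which the next $A$-independent operation preserves. For $t=r$, Plancherel's theorem identifies \eqref{eq:Lambda} with $\E[g(z_k)e^{i\ip\Theta A}]$ under the actual law of output and input.
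\end{enumerate}

Let $\kappa_t$ be a regular conditional law of $W$ given $(P,R,A-PAR)$ under $\mu_t$. By (2), for $t<r$ we may modify $\kappa_t$ on a null set so that it always returns a $w_{t+1}$-successor. For any law $m$ of $(P,R,A)$, let $m\otimes\kappa_t$ be the law obtained by also drawing $W$ from $\kappa_t$.

Under the resampled law $\widetilde\mu_t$ of Proposition~\ref{prop:ac}, the hidden block is independent of $W$ given the frame and the visible part. Therefore $\widetilde\mu_t=\widetilde m_t\otimes\kappa_t$, where $\widetilde m_t$ is the corresponding marginal. The proposition gives $\mu_t\ll\widetilde\mu_t$. In particular, $m_t=h\,\widetilde m_t$ for some density $h$, and $m_t\otimes\kappa_t=h\,\widetilde\mu_t$. Since $\mu_t$ gives no mass to $\{h=0\}$, we conclude that
\begin{equation}\label{eq:step}
 \mu_t\ll m_t\otimes\kappa_t.
\end{equation}

The classical algorithm stores a frame and the visible part of $A$. It starts with the frame $(I,I)$, whose visible part is zero. In round $t+1$, it draws a new frame from $\kappa_t$ and updates the visible part by \eqref{eq:update}, using $w_{t+1}$ queries. At the end, it outputs a sample from $\kappa_r$.

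Let $\nu_t$ be the joint law of its frame and $A$ after $t$ rounds. By (1), $m_0=\nu_0$. If $m_t\ll\nu_t$, then \eqref{eq:step} gives $\mu_t\ll\nu_t\otimes\kappa_t$. Take the marginal of $(W,A)$ and use (3). This yields $m_{t+1}\ll\nu_{t+1}$ when $t<r$, and $\mu\ll\nu$ when $t=r$.
\end{proof}

\begin{theorem}[High-precision equivalence]\label{thm:main}
Let $A\sim\gamma$, where $\gamma$ has a density on $\M$. For every Borel function $F:\M\to\R^m$ and every schedule $\mathbf w$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a $p>0$ such that, for every $\eps>0$, some quantum algorithm with schedule $\mathbf w$ outputs a point within $\eps$ of $F(A)$ with probability at least $p$.
\item Some deterministic classical algorithm with schedule $\mathbf w$ outputs exactly $F(A)$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:easy} shows that (ii) implies (i). Assume (i), and take an algorithm for each $\eps=1/k$. Regard the outputs as points in the one-point compactification of $\R^m$. Along a subsequence, the joint laws of output and input converge weakly to some $\mu$.

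By Lusin's theorem, $F$ is continuous on a compact set $K$ with $\gamma(K)\ge1-p/2$. For each $\eps>0$, the set
\[
 \{(z,A):A\in K,\ \norm{z-F(A)}\le\eps\}
\]
is compact and has probability at least $p/2$ for all large $k$. It therefore has $\mu$-measure at least $p/2$. Letting $\eps\to0$ gives $\mu[z=F(A)]\ge p/2$. The classical algorithm of Theorem~\ref{thm:transcript} thus outputs $F(A)$ with positive probability. Fix a seed for which this remains true.
\end{proof}

Let $\mathsf Q_\gamma(F)$ be the least $T$ for which these conditions hold for $T$-query algorithms. With fewer than $\mathsf Q_\gamma(F)$ queries, the best quantum success probability tends to zero with $\eps$.

\begin{remark}[Symmetric matrices]
Both theorems also hold when $\M$ is the space of symmetric matrices. Replace $\Gamma$ by its symmetric part, which has rank at most $2w_t$. All frames then have $P=R$, so $PBR$ is symmetric whenever $B$ is. A $2w_t$-successor is revealed by $w_t$ two-sided queries because $A^Tu=Au$. The proofs are otherwise unchanged.
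\end{remark}

\section{Exact bounds for linear algebra}\label{sec:exact}

It remains to prove classical lower bounds. Every measure with a density is absolutely continuous with respect to the Gaussian measure, so it suffices to show that classical algorithms fail almost surely on a standard Gaussian $A$.

We use the standard conditioning argument~\cite{SER,BHSW}. For a deterministic algorithm, let $U_t$ and $V_t$ be the spans of the left and right query vectors in the first $t$ rounds. Let $P$ and $R$ project onto $U_t^\perp$ and $V_t^\perp$. Given the answers so far, $A$ is distributed as its visible part plus $PGR$. This follows by induction, since each round conditions a Gaussian on linear functionals fixed by the past. We call the support of this conditional law the \emph{fiber} at time $t$. If a rational function is nonconstant on almost every final fiber, the algorithm outputs its value with probability zero.

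\subsection{Determinant, inverse, and trace}

\begin{theorem}[Exact query counts]\label{thm:exact}
Let $\gamma$ have a density, and let $b,c\in\R^n$ be nonzero. Then $\mathsf Q_\gamma(F)=n$ for each of the functions
\[
 \det A,\qquad c^TA^{-1}b,\qquad b^T(I+A^TA)^{-1}b.
\]
Moreover, $\mathsf Q_\gamma(\Tr)=\lceil n/2\rceil$. With these numbers of queries, the success probability can be made arbitrarily close to one at every accuracy.
\end{theorem}

\begin{proof}
The products $Ae_1,\dots,Ae_n$ reveal $A$, and each query $(e_i,e_j)$ reveals two diagonal entries. Proposition~\ref{prop:easy} gives the upper bounds. After fewer than $n/2$ queries, the ranges of $P$ and $R$ intersect nontrivially, so $\Tr(PGR)$ is nonconstant. This settles the trace.

For the other functions, consider an algorithm with $n-1$ queries. We may assume that query $t+1$ consists of unit vectors $u\perp U_t$ and $v\perp V_t$. The final fiber is then a line with direction $pq^T$, where $p\perp U_{n-1}$ and $q\perp V_{n-1}$ are unit vectors.

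\emph{The determinant.} Let $C_t=(u_i^TAv_j)_{i,j\le t}$, with $\det C_0=1$. Given the past, $\det C_{t+1}$ is an affine function of the Gaussian variable $u^TAv$, with slope $\det C_t$. Hence every $C_t$ is almost surely invertible. On the final fiber, $\det A$ has slope $\pm\det C_{n-1}\ne0$.

\emph{The inverse.} We claim that $b\notin AV_t$ almost surely for $t\le n-1$. This is clear for $t=0$. Suppose it holds for some $t\le n-2$. If $b\in AV_{t+1}$, then $Av$ lies in the proper subspace $L=AV_t+\R b$, which is fixed by the past. Invertibility of $C_t$ gives $AV_t\oplus U_t^\perp=\R^n$, so $L$ does not contain $U_t^\perp$. Conditionally, $Av$ is a nondegenerate Gaussian on a translate of $U_t^\perp$. It therefore avoids $L$ almost surely, which proves the claim.

By symmetry, $c\notin A^TU_{n-1}$ almost surely. The derivative of $c^TA^{-1}b$ along the final fiber is $-(c^TA^{-1}p)(q^TA^{-1}b)$, and both factors are nonzero.

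\emph{The regularized inverse.} Put $x=(I+A^TA)^{-1}b$ and $y=-Ax$. Then
\begin{equation}\label{eq:skew}
 (I+J(A))\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},
 \qquad J(A):=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.
\end{equation}
The derivative of $b^Tx$ along the final fiber is $2(y^Tp)(q^Tx)$. We must show that $x\notin V_{n-1}$ and $y\notin U_{n-1}$ almost surely.

Let $\zeta$ be the projection of $(x,y)$ onto $V_t^\perp\times U_t^\perp$. On the fiber at time $t$, write $A=A_0+B$, where $B$ is the hidden block. Eliminating the components in $V_t\times U_t$ from \eqref{eq:skew} gives
\begin{equation}\label{eq:schur}
 H\zeta+J(B)\zeta=h,
\end{equation}
where $H$ and $h$ do not depend on $B$. The matrix $H$ is a Schur complement of $I+J(A_0)$. Since $J(A_0)$ is skew-symmetric, $\zeta^TH\zeta\ge\norm\zeta^2$ for all $\zeta$. In particular, \eqref{eq:schur} has a unique solution, which is nonzero exactly when $h\ne0$.

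Suppose $h\ne0$. Then $\Sigma=\{\zeta:\zeta^TH\zeta=\zeta^Th\}$ is the boundary of an ellipsoid with nonempty interior. Every $\zeta=(x',y')\in\Sigma$ with $x',y'\ne0$ solves \eqref{eq:schur} for some $B$. Indeed, write $h-H\zeta=(g_1,g_2)$. The equations $-B^Ty'=g_1$ and $Bx'=g_2$ prescribe one row and one column of $B$ in suitable bases. They agree on the common entry because $g_1^Tx'+g_2^Ty'=0$.

Finitely many proper subspaces cannot cover $\Sigma$. Hence every nonzero linear functional of $\zeta$ is a nonzero rational function of $B$, and is almost surely nonzero. For $t\le n-2$, this gives $x\notin V_{t+1}$ and $y\notin U_{t+1}$ almost surely, and thus $h\ne0$ at time $t+1$. At time $0$ we have $h=(b,0)\ne0$, so induction completes the proof.
\end{proof}

Theorem~\ref{thm:i-exact} follows by taking $\gamma$ uniform on a ball inside the given set of matrices.

\begin{remark}[Orthogonal matrices]\label{rem:orth}
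Haar measure on $\mathsf O(n)$ has no density, and there the determinant is cheaper. Let $T=\lceil n/2\rceil$ and $V=\operatorname{span}(e_1,\dots,e_T)$. The queries $(e_j,e_j)$ for $j\le T$ determine an orthogonal matrix $Q$ on $V+Q^TV$, because $Q(Q^Te_j)=e_j$. This space is almost surely $\R^n$. By Proposition~\ref{prop:easy}, $\lceil n/2\rceil$ quantum queries predict $\det Q$ with probability arbitrarily close to one. Fewer queries give success probability exactly $1/2$~\cite[Section~3.2]{ACF}.
\end{remark}

\subsection{Rounds}

Fourier rank counts queries without regard to their order. Theorem~\ref{thm:main} also gives lower bounds on adaptivity.

\begin{theorem}[Matrix powers are sequential]
Let $A$ have a density, let $b\ne0$, and let $\ell\ge1$. For any schedule with fewer than $\ell$ rounds and at most $(n-\ell)/2$ queries in total, the best quantum probability of approximating $A^\ell b$ within $\eps$ tends to zero with $\eps$.
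\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to treat a deterministic classical algorithm with $\ell-1$ rounds, some possibly empty. Put $K_t(A)=\operatorname{span}(b,\dots,A^{t-1}b)$. We show by induction that, almost surely,
\begin{equation}\label{eq:krylov}
 A^tb\notin V_t+K_t(A)\qquad(0\le t\le\ell-1).
\end{equation}
This is clear for $t=0$. When \eqref{eq:krylov} holds, choose $q\perp V_t+K_t(A)$ with $q^TA^tb=1$. For any $p\perp U_t$, the matrix $A'=A+pq^T$ lies in the same fiber and satisfies
\begin{equation}\label{eq:shift}
 (A')^jb=A^jb\quad(j\le t),\qquad(A')^{t+1}b=A^{t+1}b+p.
\end{equation}

Let $t\le\ell-2$. On the fiber, $V_{t+1}$ is fixed, and each function $d_j(A)=\dim(V_{t+1}+K_j(A))$ equals its maximum almost everywhere. Choose $A$ that satisfies \eqref{eq:krylov} and maximizes $d_{t+1}$. Since
\[
 \dim U_t^\perp\ge\frac{n+\ell}2>\frac{n-\ell}2+t+1\ge d_{t+1}(A),
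\]
some $p$ in \eqref{eq:shift} gives $d_{t+2}(A')=d_{t+1}(A)+1$. Thus $d_{t+2}>d_{t+1}$ almost everywhere, which is \eqref{eq:krylov} at time $t+1$. Finally, \eqref{eq:shift} with $t=\ell-1$ shows that $A^\ell b$ is nonconstant on the last fiber.
\end{proof}

\section{Hard Boolean functions of constant Fourier rank}\label{sec:sep}

One matrix--vector product checks a proposed solution of a linear system. If at most one lattice point can pass the check, the sum of the checks is a Boolean function of Fourier rank one. We show that this function is hard to evaluate.

\subsection{The functions}

Fix $0<\beta<1$, put $\theta=\beta/(16n)$ and $\eta=\theta/n$, and let $\gamma$ be uniform on $[-1,1]^{n\times n}$. With $J$ as in \eqref{eq:skew}, define
\[
 M_1(A):=I_n+\eta A,\qquad M_2(A):=I_{2n}+\eta J(A).
\]
For $\rho\in\{1,2\}$, an integer $s\ge0$, and $z\in\Z^{\rho n}$, let
\[
 \mathcal E_z:=\{A:\norm{M_\rho(A)z-se_1}_\infty<1/2-\theta\}.
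\]
Set $f_{\rho,s}(A)=+1$ if $A\in\mathcal E_z$ for some $z$ with $z_1$ even, and $f_{\rho,s}(A)=-1$ otherwise.

\begin{theorem}[Fourier rank versus query complexity]\label{thm:sep}
These functions have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $s$, we have $f_{1,s}\in\mathcal V_1(\gamma)$. We also have $f_{2,s}\in\mathcal V_2(\gamma')$ for every Borel probability measure $\gamma'$ on $\M$.
\item For $\rho\in\{1,2\}$ and all $s$ outside a set of natural density zero, every quantum algorithm with fewer than $n/2$ queries predicts $f_{\rho,s}(A)$, for $A\sim\gamma$, with probability at most $1/2+\beta$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:easy}, $n$ queries predict any Boolean Borel function with probability arbitrarily close to one. The gap in Theorem~\ref{thm:sep} is therefore of the largest possible order.

A witness in the sense of~\cite{Childs} is a finite complex measure whose Fourier transform vanishes on matrices of rank at most $2T$. Apply (a) with $\gamma'$ proportional to its variation. For $T\ge1$, every such witness has zero correlation with $f_{2,s}$.

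\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Suppose $A\in\mathcal E_z\cap\mathcal E_{z'}$, and put $d=z-z'\ne0$. Then $\norm{M_\rho(A)d}_\infty<1-2\theta$. For $A$ in the cube, every row of $M_\rho(A)-I$ has $\ell_1$-norm at most $\theta$. Hence $\norm{M_1(A)d}_\infty\ge1-\theta$, a contradiction. For $\rho=2$ and arbitrary $A$, skew-symmetry gives
\[
 \norm d_2^2=d^TM_2(A)d<\norm d_1,
\]
which is impossible for an integer vector. The sets $\mathcal E_z$ are therefore disjoint on the cube when $\rho=1$, and on all of $\M$ when $\rho=2$. On these domains,
\[
 f_{\rho,s}=-1+2\sum_{z:\ z_1\text{ even}}\mathbf 1_{\mathcal E_z},
\]
and the sum converges in $L^2$ of any probability measure.

For $\rho=1$, each indicator is a Borel function of $Az$. For $\rho=2$ and $z=(x,y)$, it is a Borel function of $(Ax,A^Ty)$. Exponentials span a dense subspace of $L^2$ of any finite measure on Euclidean space. Each indicator is thus an $L^2$ limit of Fourier sums with frequencies $pz^T$ in the first case and $px^T+yq^T$ in the second. These have rank at most $\rho$.
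\end{proof}

\subsection{From one digit to high precision}

Put $F_\rho(A):=e_1^TM_\rho(A)^{-1}e_1$, so that
\[
 F_1(A)=e_1^T(I+\eta A)^{-1}e_1,\qquad F_2(A)=e_1^T(I+\eta^2A^TA)^{-1}e_1.
\]
The number $F_2(A)$ is the squared maximum of $x_1$ over the ellipsoid $\{x:x^T(I+\eta^2A^TA)x\le1\}$. The substitutions $A\mapsto I+\eta A$ and $A\mapsto\eta A$ preserve null sets and query counts. Theorem~\ref{thm:exact} therefore gives $\mathsf Q_\gamma(F_\rho)=n$.

For an algorithm with output in $\{-1,+1\}$, write $\alpha(A)$ for its expected output on input $A$.

\begin{lemma}[Fine digits are unpredictable]\label{lem:digit}
Let $F:\M\to\R$ be Borel, let $2T<\mathsf Q_\gamma(F)$, and let $m$ be a nonzero integer. Let $b_s$ be the supremum of $|\E[\alpha(A)e^{-i\pi msF(A)}]|$ over $T$-query algorithms, where $A\sim\gamma$. Then $S^{-1}\sum_{s<S}b_s\to0$ as $S\to\infty$.
\end{lemma}

\begin{proof}
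Suppose not. Then there is a $c\in(0,1)$ such that, for infinitely many $S$, we can choose algorithms with expected outputs $\alpha_s$ and unit complex numbers $c_s$ satisfying
\[
 \E\,|h_A(\pi mF(A))|\ge c,\qquad
 h_A(\omega):=\frac1S\sum_{s<S}c_s\alpha_s(A)e^{-is\omega}.
\]
Write the $s$th algorithm as a unitary circuit $\mathcal U_s(A)$ applied to a state $\psi_s$, followed by measurement of an observable $O_s$ with eigenvalues $\pm1$. The unitary $\mathcal U_s(A)^{-1}O_s\mathcal U_s(A)$ uses $2T$ queries and has expectation $\alpha_s(A)$ in $\psi_s$.

Apply these unitaries, controlled on $s$, to $S^{-1/2}\sum_sc_s\ket s\psi_s$. This still uses $2T$ queries. The component of the result in the span of the vectors $\ket s\psi_s$ is
\[
 S^{-1/2}\sum_sc_s\alpha_s(A)\ket s\psi_s.
\]
On this span, measure with the effects $\ket\omega\langle\omega\rvert\,d\omega/2\pi$, where $\ket\omega=\sum_se^{is\omega}\ket s\psi_s$ and $\omega\in\R/2\pi\Z$. Declare failure on the orthogonal complement. The outcome $\omega$ has density $S|h_A(\omega)|^2/2\pi$.

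We have $|h_A|\le1$ and $|h_A'|\le S$. With probability at least $c/2$ over $A$, we have $|h_A(\pi mF(A))|\ge c/2$. For such $A$, the bound $|h_A|\ge c/4$ holds within distance $c/(4S)$ of that point. Hence $e^{i\omega}$ is within $1/S$ of $e^{i\pi mF(A)}$ with overall probability at least $c^4/(128\pi)$.

This probability does not depend on $S$. By Theorem~\ref{thm:main}, a classical algorithm with $2T$ queries computes $e^{i\pi mF(A)}$ exactly with positive probability. That value leaves countably many possibilities for $F(A)$, so one fixed branch of the logarithm is correct with positive probability. This contradicts $2T<\mathsf Q_\gamma(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
Let $\sq(x)$ be the sign of $\cos\pi x$, and put $z^*=sM_\rho(A)^{-1}e_1$. Suppose every coordinate of $z^*$ is farther than $2\theta$ from $\Z+1/2$. The nearest lattice point $z$ then satisfies
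\[
 \norm{M_\rho(A)(z-z^*)}_\infty\le(1+\theta)(1/2-2\theta)<1/2-\theta.
\]
By disjointness, $f_{\rho,s}(A)=(-1)^{z_1}=\sq(sF_\rho(A))$.

Each coordinate of $M_\rho(A)^{-1}e_1$ is a nonconstant rational function of $A$, as its expansion at $A=0$ shows. Its law therefore has a density. By the Riemann--Lebesgue lemma, each coordinate of $z^*$ converges in law to the uniform distribution modulo $2$ as $s\to\infty$. A union bound over at most $2n$ coordinates gives
\[
 \E\,|f_{\rho,s}-\sq(sF_\rho)|\le2\cdot2n\cdot4\theta+o(1)=\beta+o(1).
\]

Let $g$ be a Fej\'er mean of $\sq$ whose average absolute error over a period is at most $\beta/4$. It is a finite combination of exponentials $e^{-i\pi mx}$ with $m\ne0$. The same convergence in law gives
\[
 \E\,|\sq(sF_\rho)-g(sF_\rho)|\le\beta/4+o(1).
\]
Apply Lemma~\ref{lem:digit} to each term of $g$, with $T=\lceil n/2\rceil-1$. For all $s$ outside a set of density zero, every $T$-query algorithm has $|\E[\alpha\,g(sF_\rho)]|\le\beta/4$. For all sufficiently large such $s$, the three estimates give $\E[\alpha f_{\rho,s}]\le2\beta$. The success probability equals $(1+\E[\alpha f_{\rho,s}])/2$, which is at most $1/2+\beta$.
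\end{proof}

\section*{Discussion}

The main question left open is the rate in Theorem~\ref{thm:main}. We do not know whether the determinant needs all $n$ queries at accuracy $2^{-\operatorname{poly}(n)}$, or even at inverse-polynomial accuracy. Our proof also does not bound the least $s$ for which Theorem~\ref{thm:sep}(b) holds.

A second question concerns other input spaces. We use Fourier analysis on a linear space of matrices, so the separation does not cover Haar measure on $\mathsf O(n)$. It would also be interesting to know whether the equivalence extends from bilinear forms to polynomials of higher degree, with one quantum evaluation corresponding to one classical gradient.

\end{document}
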